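\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Res}{\mathcal R}
\newcommand{\Com}{\mathcal H}
\newcommand{\Str}{\mathcal S}
\newcommand{\Loads}{\mathcal X}
\newcommand{\Eq}{\mathcal E}
\newcommand{\Rpos}{\mathbb R_+}

\title{A Short Proof of the Monotonicity of Equilibria\\
in Nonatomic Singleton Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cominetti, Dose, and Scarsini proved that, in a nonatomic singleton congestion
game with continuous nondecreasing costs, the equilibrium loads can be selected
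so as to be nondecreasing in every demand. We prove this theorem in full with
one elementary exchange. If the least-norm equilibria at two ordered demands
were not ordered, they could trade some flow along a path, remain equilibria,
and lower the sum of their squared norms. The proof needs no duality, no
continuity of equilibria, no regularization, and no matroid theory. The
extension to constrained series-parallel games follows because their feasible
loads are those of a singleton game.
\end{abstract}

\section{Introduction}

When more users enter a congested system, one expects each of its resources to
carry at least as much load as before. Selfish behavior can defeat this
expectation. In the network of \citet{Braess} a rising demand eventually empties
the central edge, and \citet{Fisk} found that extra traffic of one commodity can
relieve an edge used by another.

\citet{CDS} showed that these effects can be excluded when each user picks a
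single resource, provided that the equilibria are suitably selected. The
selection matters because costs may be constant on intervals. The equilibrium
loads may then fail to be unique, and arbitrary equilibria at two ordered
demands need not be ordered. Our purpose is to prove their theorem by a single
argument that covers flat and strictly increasing costs alike.

\subsection{Our Results}

Throughout, there are finitely many resources and commodities, and the costs are
continuous and nondecreasing. Theorem~\ref{thm:singleton} states that, in a
singleton congestion game, the equilibrium load vector of least Euclidean norm
is nondecreasing in every demand. This is the central result of
\citet[theorem~6]{CDS}, with the same hypotheses and the same selection. Our
proof takes three short paragraphs. The only fact about equilibria that it uses
is that they are the minimizers of the Beckmann potential, and we include the
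proof of that fact.

Theorem~\ref{thm:product} extends the conclusion to games in which each
commodity picks one resource from each of several disjoint sets. These games
include the constrained series-parallel games of \citet[theorem~23]{CDS}.

\subsection{Related Work}

The proof of \citet{CDS} has three layers. It first establishes that the
equilibrium costs are continuous in the demand, by convex duality and Berge's
maximum theorem. For strictly increasing costs, it then confines the effect of a
small demand increase to the resources at one cost level, counts the flow on
them, and uses continuity again to pass from local to global monotonicity.
Finally, it reaches nondecreasing costs through the convergence theorem for
Tikhonov regularization. Of all this we keep only a count of flow. We compare
any two ordered demands directly, and we never perturb the costs.

As those authors point out, a second route goes through \citet{FGHPZ}, whose
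lemmas~3.2 and~3.3 give the monotonicity of the equilibrium resource
\emph{costs} in matroid games. That route represents the feasible loads as a
polymatroid base polytope, and invokes the optimality conditions and the
simultaneous exchange theorem for such polytopes
\citep[see][theorem~4.3]{Murota}. It orders the \emph{loads} when the costs are
strictly increasing, but needs a further selection argument otherwise. Our swap
is an exchange of the same kind. We construct it by hand, and we let it settle
the selection as well.

Comparing two optimal solutions by trading flow between them is an old idea,
which we do not claim. It underlies the sensitivity theory of \citet{GV} for
convex-cost network flows, a class of problems that contains the Beckmann
problem of a singleton game. \citet{GGZ} extended that theory to separable
convex programs and introduced a class of optimal selections for which it holds.
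Nor do we claim the device of breaking ties by a second objective. Our search
for a path follows the labeling argument of \citet{FF}, and counting the flow on
a closed set of resources is familiar from uniqueness proofs for crowding games
\citep[see, e.g.,][]{Milchtaich}. Our contribution is a direct proof in which
these elementary devices replace the general theories.

\subsection{Organization of the paper}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:singleton} proves the
main theorem, and Section~\ref{sec:beyond} deduces its extension.
Section~\ref{sec:summary} concludes. Appendix~\ref{app:proof} recalls why
equilibria minimize the potential.

\section{Congestion Games and Equilibria}
\label{sec:model}

A \emph{congestion game structure} consists of
\begin{itemize}
\item a finite set $\Res$ of \emph{resources}, each with a continuous
nondecreasing cost $c_r\colon\Rpos\to\Rpos$;
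\item a finite set $\Com$ of \emph{commodities}, each with a nonempty family
$\Str^h$ of \emph{strategies}, which are nonempty subsets of $\Res$.
\end{itemize}
A flow $f=(f^h_s)_{h\in\Com,\,s\in\Str^h}$ is \emph{feasible} for the demand
$\mu\in\Rpos^{\Com}$ if $f\ge0$ and $\sum_{s\in\Str^h}f^h_s=\mu^h$ for every
$h$. It induces the \emph{loads} and the \emph{strategy costs}
\[
x_r=\sum_{h\in\Com}\ \sum_{s\in\Str^h:\,r\in s}f^h_s,
\qquad
c_s(x)=\sum_{r\in s}c_r(x_r).
\]
A feasible flow is a \emph{Wardrop equilibrium} if $f^h_s>0$ implies
$c_s(x)\le c_{s'}(x)$ for all $s'\in\Str^h$. We write $\Loads_\mu$ for the
polytope of load vectors induced by feasible flows, and $\Eq_\mu$ for the set of
those induced by equilibria. The following fact is due to \citet{BMW}; its short
proof is in Appendix~\ref{app:proof}.

\begin{proposition}
\label{pr:potential}
The set $\Eq_\mu$ consists of the minimizers over $\Loads_\mu$ of the convex
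function
\[
\Phi(x)=\sum_{r\in\Res}\int_0^{x_r}c_r(t)\,dt.
\]
\end{proposition}

In particular, $\Eq_\mu$ is nonempty, compact, and convex. Its point of least
Euclidean norm is denoted by $x^*(\mu)$ and called the \emph{least-norm
equilibrium}. Vectors are compared coordinatewise, and $e_r$ is the unit vector
of resource $r$.

\begin{definition}
A \emph{monotonic equilibrium selection} (MES) is a map
$\mu\mapsto x(\mu)\in\Eq_\mu$, defined on $\Rpos^{\Com}$, such that $\mu\le\nu$
implies $x(\mu)\le x(\nu)$.
\end{definition}

\section{Monotonicity in Singleton Congestion Games}
\label{sec:singleton}

A structure is \emph{singleton} if all its strategies have one element. We then
identify $\Str^h$ with a set $\Res^h\subseteq\Res$ and write $f^h_r$ for the
flow of $h$ on $r$, with $f^h_r=0$ when $r\notin\Res^h$.

\begin{theorem}
\label{thm:singleton}
In every singleton congestion game structure with continuous nondecreasing
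costs, the map $\mu\mapsto x^*(\mu)$ is a MES.
\end{theorem}

\begin{proof}
Let $\mu\le\nu$, and let $f$ and $g$ be feasible flows for $\mu$ and $\nu$ that
induce $x=x^*(\mu)$ and $y=x^*(\nu)$, respectively. Suppose that $x_a>y_a$ for
some resource $a$.

\smallskip
\emph{Search.}
Draw an arc $r\to r'$ whenever some commodity $h$ has $f^h_r>0$ and
$g^h_{r'}>0$. Let $A$ be the set of resources reachable from $a$, including $a$.
A commodity $h$ that sends any flow to $A$ under $f$ sends its whole demand
$\nu^h\ge\mu^h$ to $A$ under $g$. Hence
$\sum_{r\in A}x_r\le\sum_{r\in A}y_r$. Since $x_a>y_a$, some $b\in A$ has
$x_b<y_b$.

\smallskip
\emph{Swap.}
Take a simple path from $a$ to $b$. For each of its arcs $r\to r'$, pick a
commodity $h$ that defines the arc, and move $\varepsilon$ units of $h$ from $r$
to $r'$ in $f$, and from $r'$ to $r$ in $g$. Both resources lie in $\Res^h$ and
only positive entries are decreased, so the two flows remain feasible for small
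$\varepsilon>0$. The load changes cancel at the inner nodes of the path, and the
new loads are
\[
x'=x-\varepsilon e_a+\varepsilon e_b\in\Loads_\mu,
\qquad
y'=y+\varepsilon e_a-\varepsilon e_b\in\Loads_\nu .
\]

\emph{Compare.}
Take also $\varepsilon<\min\{x_a-y_a,\;y_b-x_b\}$. At each $r\in\{a,b\}$, the
larger of the two loads $x_r,y_r$, say $u$, has become $u-\varepsilon$, and the
smaller, say $v$, has become $v+\varepsilon$. Since $v<u-\varepsilon$ and $c_r$
is nondecreasing,
\begin{equation}
\label{eq:local}
\int_v^{v+\varepsilon}c_r(t)\,dt\le\int_{u-\varepsilon}^{u}c_r(t)\,dt,
\qquad
(u-\varepsilon)^2+(v+\varepsilon)^2<u^2+v^2 .
\end{equation}
Adding over $r\in\{a,b\}$ gives
\[
\Phi(x')+\Phi(y')\le\Phi(x)+\Phi(y),
\qquad
\|x'\|^2+\|y'\|^2<\|x\|^2+\|y\|^2 .
\]
As $x$ and $y$ minimize $\Phi$ on $\Loads_\mu$ and $\Loads_\nu$, the first
inequality forces $x'\in\Eq_\mu$ and $y'\in\Eq_\nu$. The second then contradicts
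the choice of $x$ and $y$ as the points of least norm in these sets.
\end{proof}

The next example shows why a selection is needed, and why the swap runs along a
path rather than a single arc.

\begin{example}
We borrow a structure from \citet[section~4]{CDS}. There are three resources,
with $c_1=c_3=1$ and $c_2(t)=t$, and two commodities, with $\Res^\alpha=\{1,2\}$
and $\Res^\beta=\{2,3\}$. For $\mu=(1,1)$ and $\nu=(1,2)$,
\[
\Eq_\mu=\{(t,1,1-t):0\le t\le1\},
\qquad
\Eq_\nu=\{(t,1,2-t):0\le t\le1\}.
\]
The equilibria $x=(1,1,0)$ and $y=(0,1,2)$ are not ordered. Their only arcs are
$1\to2$, defined by $\alpha$, and $2\to3$, defined by $\beta$. A swap along
either arc alone would change the load of resource~$2$ and destroy both
equilibria. The swap along the whole path gives the equilibria
$(1-\varepsilon,1,\varepsilon)$ and $(\varepsilon,1,2-\varepsilon)$. The
least-norm equilibria are $(\frac12,1,\frac12)\le(1,1,1)$.
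\end{example}

\begin{remark}
The second inequality in \eqref{eq:local} survives if the same constant is
subtracted from $u$ and $v$. The proof therefore applies to the point of
$\Eq_\mu$ nearest to any fixed vector $z$. Taking $z$ to be an equilibrium load
vector at some demand, we see that every equilibrium of a singleton game lies on
a MES.
\end{remark}

\begin{remark}
In a singleton structure every MES is continuous, by an argument of \citet{CT}.
Let $\omega$ be the coordinatewise maximum of two demands $\mu$ and $\nu$. The
total load equals the total demand, so monotonicity gives
$\|x(\omega)-x(\mu)\|_1=\|\omega-\mu\|_1$, and likewise for $\nu$. Hence
\[
\|x(\mu)-x(\nu)\|_1\le\|\omega-\mu\|_1+\|\omega-\nu\|_1=\|\mu-\nu\|_1 .
\]
\end{remark}

\section{Beyond Singleton Congestion Games}
\label{sec:beyond}

\citet{CDS} combine two structures with disjoint resource sets in two ways, both
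of which keep the costs. The \emph{parallel} connection has the commodities of
both structures, with their original strategies. The \emph{series} connection
has one commodity for each pair $(h_1,h_2)$ formed by a commodity of each
structure; its strategies are the sets $s_1\cup s_2$ with $s_i\in\Str^{h_i}$. A
structure is \emph{constrained series-parallel} if it arises from singleton
structures by finitely many such connections. We need only the following feature
of these structures.

\begin{definition}
A structure has \emph{product form} if, for each commodity $h$, there are
pairwise disjoint nonempty sets $\Res^{h,1},\dots,\Res^{h,k_h}\subseteq\Res$
such that
\[
\Str^h=\bigl\{\{r_1,\dots,r_{k_h}\}: r_j\in\Res^{h,j}\text{ for all }j\bigr\}.
\]
Sets that belong to different commodities may overlap in any way.
\end{definition}

\begin{theorem}
\label{thm:product}
In every structure of product form with continuous nondecreasing costs, the map
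$\mu\mapsto x^*(\mu)$ is a MES. This holds in particular for constrained
series-parallel structures.
\end{theorem}

\begin{proof}
On the same resources and with the same costs, form the singleton structure that
has a commodity $(h,j)$ for each set $\Res^{h,j}$. Given $\mu$, assign the
demand $\mu^h$ to $(h,j)$.

The two games have the same feasible loads. Indeed, a flow $f$ of the original
game gives the singleton flow $g^{h,j}_r=\sum_{s\in\Str^h:\,r\in s}f^h_s$ for
$r\in\Res^{h,j}$, which has the same loads. Conversely, every feasible singleton
flow $g$ arises in this way from
\[
f^h_{\{r_1,\dots,r_{k_h}\}}=\mu^h\prod_{j=1}^{k_h}\frac{g^{h,j}_{r_j}}{\mu^h},
\]
where we set $f^h=0$ if $\mu^h=0$. The two games also share the potential
$\Phi$, so they have the same least-norm equilibrium. The singleton demands are
nondecreasing in $\mu$, and Theorem~\ref{thm:singleton} gives the first claim.

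For the second claim, note that singleton structures have product form with
$k_h=1$. A parallel connection keeps the list of sets of each commodity, and a
series connection concatenates two lists on disjoint resources. Both therefore
preserve product form.
\end{proof}

\section{Summary and open problems}
\label{sec:summary}

In a singleton game, if the load of some resource falls while the demands rise,
then a swap along a path brings the two load vectors closer to each other. Such
a swap cannot raise the total potential, and it lowers the total squared norm.
This proves the monotonicity of the least-norm equilibrium in singleton games,
and hence in games of product form. We have not revisited the results of
\citet{CDS} on comonotonicity or on routing representations.

The comparison step of our proof does not depend on the form of the strategies,
so one may ask where else a suitable swap exists. \citet{CWY} characterized the
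strategy systems in which lowering costs or demands never raises the equilibrium
cost of a commodity, using local sensitivity formulas and an approximation of
the costs. We leave open whether a direct exchange yields a MES for all the
systems in their class.

\appendix
\section{Supplementary proof}
\label{app:proof}

\begin{proof}[Proof of Proposition~\ref{pr:potential}]
As a function of the flow, $\Phi$ is convex and continuously differentiable,
with $\partial\Phi/\partial f^h_s=c_s(x)$. A feasible flow $f$ with loads $x$
therefore minimizes $\Phi$ if and only if it minimizes the linear function
$g\mapsto\sum_{h}\sum_{s\in\Str^h}c_s(x)\,g^h_s$ over the feasible flows. The
latter holds exactly when, under $f$, each commodity uses only its cheapest
strategies.
\end{proof}

\end{document}
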